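# Euler Singularities along Nondegenerate Optimal Launch Vehicle Trajectories: Symmetries and Sharp Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The flight path angle and the azimuth are singular coordinates when the velocity is vertical, and indirect methods for optimal guidance must then change chart. We ask how many times this can happen along an optimal trajectory. For the launch vehicle model of Bonalli, Hérissé and Trélat, and under a nondegeneracy assumption on the adjoint vectors, we obtain bounds that are independent of the thrust program, the atmosphere, the cost and the duration. Before the final time, an optimal trajectory that does not lie in a vertical plane is vertical at most **once**. One that lies in a vertical plane, is not vertical throughout, and stays above an open hemisphere is vertical at most **four** times. Both bounds are attained by interception problems for a suitable vehicle. The first follows from a necessary condition for global optimality which forbids double tangents of the ground track.

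## I. Introduction

### A. Euler Singularities in Optimal Guidance

The velocity of an atmospheric vehicle is usually described by its magnitude, the flight path angle $\gamma$ and the azimuth $\chi$. In these coordinates the bound on the angle of attack involves the control alone, which suits shooting methods based on the Pontryagin Maximum Principle (PMP) [2]. The price is a singularity at $\gamma=\pm\pi/2$. Bonalli, Hérissé and Trélat [1] cover it with a second chart and show how to pass the adjoint vector between the two. Without this device, a further 9.5% of their random interception missions would have failed.

Their procedure changes chart as often as needed. *How many times can an optimal trajectory meet the singularity?* There is no evident reason for a bound. In planar flight, crossing the vertical is a stable event, and a looping vehicle does it twice per turn. In space, each passage imposes one scalar condition on the data, and the data include an arbitrary thrust program.

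A bound nevertheless exists, because the singular states have an intrinsic meaning. They are exactly the states fixed by a circle of rotations about the center of the Earth. At such a state, the trajectory has a hinge.

### B. Earlier Work on Singular Coordinates and Global Optimality

The singularity can be removed with several charts [1] or with redundant parameters [3]. These constructions do not count the passages through it.

Bounds on the complexity of optimal curves are known for autonomous, integrable models. Examples are Dubins' theorem [4] and Sachkov's estimates of cut and conjugate points on planar elasticae [5], [6]. In flight mechanics, the points where global optimality is lost have been located in particular problems (see, e.g., [7], [8]). We know of no earlier bound on the number of vertical passages for the three-dimensional, time-dependent model considered here, whose extremals are not explicit.

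We borrow four ideas:

- the vector first integral of optimal flight over a spherical planet [9];
- reflection of a minimizer followed by unique continuation (see, e.g., [5], [10]);
- the second-order analysis of a flattened spherical linkage [11];
- enlargement of the Pontryagin cone by higher-order variations [12].

### C. Statement of Contributions

The bounds concern globally optimal trajectories over a spherical, nonrotating Earth that satisfy Assumption 1 below. For interception, this assumption holds whenever the bound on the angle of attack is inactive. It also holds, with or without saturation, for an isolated normal solution of the shooting equations along which the adjoint of the speed is positive.

1) *A test for global optimality.* Where the adjoint of the speed is positive, the ground track of a nonplanar optimal trajectory cannot be tangent to one great circle at two distinct, non-antipodal interior points (Theorem 1). The test needs no second variation, and it has a version that is stable under perturbation (Corollary 2).

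2) *The number of Euler singularities.* Apart from purely vertical flight, and before the final time, there is at most one vertical passage in the nonplanar case. In the planar case there are at most four as long as the ground track stays in an open hemisphere (Theorem 2).

3) *Sharpness.* For a suitable vehicle, both numbers are attained by unique solutions of interception problems (Theorem 3).

### D. Structure of the Paper

Section II recalls the model. Section III writes the PMP without charts and introduces the nondegeneracy assumption. Section IV states the bounds, Section V discusses their sharpness, and Section VI lists what remains open. Proofs are in the Appendix.

## II. Optimal Guidance Problem

### A. Model Dynamics

Let $x=(\mathbf r,\mathbf v)$ be the position and velocity in an inertial frame with origin at the center $O$ of the Earth. Set $r=|\mathbf r|$, $v=|\mathbf v|$, $\mathbf n=\mathbf r/r$ and $\mathbf e=\mathbf v/v$. The superscript $\perp$ denotes projection orthogonal to $\mathbf e$.

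Write the body axis as $\sqrt{1-|\mathbf w|^2}\,\mathbf e+\mathbf w$. The model of [1] becomes

$$
\dot{\mathbf r}=\mathbf v,\qquad \dot{\mathbf v}=-g(r)\mathbf n+A\mathbf e+B\mathbf w,\qquad \mathbf w\cdot\mathbf e=0,\quad |\mathbf w|\le s, \tag{1}
$$

$$
A=a(t)\sqrt{1-|\mathbf w|^2}-(d+\eta c|\mathbf w|^2)v^2,\qquad B=a(t)+cv^2 .
$$

Here $s=\sin\alpha_{\max}\in(0,1)$, where $\alpha_{\max}$ is the maximal angle of attack, and $\eta>0$ is constant. The coefficients $c$ and $d$ are positive constant multiples of $\rho(r)/m(t)$.

The density $\rho>0$ and the gravity $g$ are arbitrary smooth functions. The thrust acceleration $a\ge0$ and the mass $m>0$ are given piecewise smooth functions of time.

### B. Missions and Vertical Times

The General Optimal Guidance Problem (**GOGP**) is to minimize a $C^1$ cost $\mathcal C(T,x(T))$ subject to (1), with $x(0)$ given and $x(T)$ in a submanifold $M$. The final time $T$ is fixed or free. If it is free, $a$ and $m$ are assumed smooth near its optimal value.

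The Optimal Interception Problem (**OIP**) is the case where $M$ prescribes $\mathbf r(T)$ and $\mathbf e(T)$, and $\mathcal C=C_1T-v(T)^2$ with $C_1\ge0$.

*Remark 1.* We take as state space the whole set $\{r>r_T,\ v>0\}$, where $r_T$ is the radius of the Earth, rather than a union of chart domains. This set and system (1) are invariant under $O(3)$. No symmetry is required of the cost, the target or the initial state.

Let $\mathbf h=\mathbf r\times\mathbf v$. A time is *vertical* if $\mathbf h(t)=0$, that is, $\gamma(t)=\pm\pi/2$. A *vertical plane* is a plane through $O$. A trajectory is *planar* if it lies in a vertical plane, and *radial* if it lies on a line through $O$. Its *ground track* is the spherical curve $\mathbf n(\cdot)$.

## III. Pontryagin Maximum Principle Analysis without Charts

### A. Adjoint Equations and First Integral

Substituting $\mathbf w=\boldsymbol\omega^\perp$, with $\boldsymbol\omega$ in the closed ball of radius $s$ in $\mathbb R^3$, leaves the trajectories of (1) unchanged. We apply the usual PMP to this system along $\boldsymbol\omega=\mathbf w$, with Hamiltonian $H=\mathbf p_1\cdot\dot{\mathbf r}+\mathbf p_2\cdot\dot{\mathbf v}$.

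Decompose $\mathbf p_2=p_v\mathbf e+\mathbf q$ with $\mathbf q\cdot\mathbf e=0$. Thus $p_v$ is the adjoint of the speed. With subscripts on $A$ and $B$ denoting partial derivatives, the adjoint equations are

$$
\begin{aligned}
\dot{\mathbf p}_1&=\frac gr\,\mathbf p_2+\Big[\Big(g'-\frac gr\Big)\mathbf p_2\cdot\mathbf n-p_vA_r-B_r\,\mathbf q\cdot\mathbf w\Big]\mathbf n,\\
\dot{\mathbf p}_2&=-\mathbf p_1-(p_vA_v+B_v\,\mathbf q\cdot\mathbf w)\,\mathbf e-\frac{A\mathbf q-Bp_v\mathbf w}{v}.
\end{aligned} \tag{2}
$$

An *adjoint vector* of an optimal trajectory is a solution $\mathbf p=(\mathbf p_1,\mathbf p_2)$ of (2) that satisfies the following, for some $p^0\le0$ with $(\mathbf p,p^0)\ne0$.

- **Maximality.** Almost everywhere, $\mathbf w(t)$ maximizes $p_vA+B\,\mathbf q\cdot\mathbf w$ among admissible values.
- **Transversality.** The vector $\mathbf p(T)-p^0\partial_x\mathcal C$ is normal to $M$. If $T$ is free, then also $\max H=-p^0\partial_t\mathcal C$ at $T$.

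Every optimal trajectory has at least one adjoint vector. Define

$$
\boldsymbol\psi=-\Big(\mathbf p_1-\frac{gp_v}{v}\mathbf n\Big)^{\perp},\qquad \mathbf J=\mathbf r\times\mathbf p_1+\mathbf v\times\mathbf q .
$$

**Proposition 1.** *For every adjoint vector, $\mathbf J$ is constant and $\mathbf J\cdot\mathbf r=\mathbf q\cdot\mathbf h$. Moreover,*

$$
\dot{\mathbf q}=\boldsymbol\psi-\frac Av\mathbf q-(\mathbf q\cdot\dot{\mathbf e})\mathbf e,\qquad \dot p_v=-\mathbf p_1\cdot\mathbf e-A_vp_v+O(|\mathbf q|). \tag{3}
$$

### B. Nondegenerate Trajectories

In the first chart of [1], $\mathbf q=0$ means $p_\gamma=p_\chi=0$, which is the condition defining nonregular controls there. We call $t\in(0,T)$ *degenerate* for an adjoint vector if

$$
\mathbf q(t)=0,\qquad \boldsymbol\psi(t)=0,\qquad p_v(t)\le0 .
$$

By (3), this is a double zero of $\mathbf q$ at which additional speed has no positive value.

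**Assumption 1.** *No adjoint vector of the trajectory has a degenerate time.*

The assumption allows saturated arcs, abnormal multipliers, control jumps at simple zeros of $\mathbf q$, and nonregular arcs with $p_v>0$.

**Proposition 2.** *Assumption 1 holds in each of the following cases.*

1. *The trajectory solves (**OIP**) and $|\mathbf w|<s$ almost everywhere.*
2. *The trajectory solves (**GOGP**) and has an adjoint vector with $p^0=-1$ and $p_v>0$ on $[0,T]$, which is isolated among its adjoint vectors with $p^0=-1$.*

The isolation in the second case holds in particular at a zero of the shooting function with invertible Jacobian. Both propositions are proved in Appendix A.

*Remark 2.* Some nondegeneracy is necessary. Take $g=a=0$, constant $\rho$ and $m$, and minimize $v(T)$ with $T$ fixed and no target. Every trajectory with $|\mathbf w|\equiv s$ is then optimal. For large $T$, these include a vertical circle flown arbitrarily many times.

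## IV. Ground Tracks and Euler Singularities of Optimal Trajectories

### A. Double Tangents of the Ground Track

At a nonvertical time, the plane spanned by $\mathbf r$ and $\mathbf v$ cuts out the great circle tangent to the ground track. The first theorem says that a nonplanar optimal trajectory does not return to this plane.

**Theorem 1.** *Consider an optimal trajectory of (**GOGP**) satisfying Assumption 1. Let $0\le t_1<t_2<T$ be such that $\mathbf r(t_1)$ and $\mathbf r(t_2)$ span a plane $\Pi$ containing $\mathbf v(t_1)$ and $\mathbf v(t_2)$. Suppose that one of the following holds:*

- *(i) $t_1>0$, and some adjoint vector has $\mathbf q\ne0$ or $p_v>0$ at each of the two times;*
- *(ii) both times are vertical;*
- *(iii) $t_1=0$ and this time is vertical.*

*Then the whole trajectory lies in $\Pi$.*

The proof is in Appendix B. Reflecting the arc between $t_1$ and $t_2$ in $\Pi$ gives another optimal trajectory. The first integral forces its adjoint vector to lie in $\Pi$ at the junctions, and unique continuation concludes. Adjoint vectors need not be unique on subarcs.

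**Corollary 1 (vertical launch).** *Consider a nonplanar optimal trajectory that satisfies Assumption 1 and starts vertically. Then $\mathbf h(t)\cdot\mathbf r(0)\ne0$ at every $t\in(0,T)$ at which the vehicle is off the line $\mathbb R\,\mathbf r(0)$. Hence its bearing from the launch site is strictly monotone on every interval spent off that line.*

For the next statement, say that a time interval $[t',t'']$ *sweeps* an interval $I$ if

$$
\big(\mathbf h(t')\cdot\mathbf r(t)\big)\big(\mathbf h(t'')\cdot\mathbf r(t)\big)<0\qquad\text{for all }t\in I .
$$

**Corollary 2.** *Consider an optimal trajectory satisfying Assumption 1, and disjoint compact intervals $I_1,I_2\subset(0,T)$ on which some adjoint vector has $p_v>0$. Suppose that no line through $O$ meets both corresponding arcs. Then $I_1$ and $I_2$ cannot sweep each other.*

Sweeping is an open condition on the state trajectory, so it can be tested on the output of a shooting method. It is relevant to near misses of the singularity, during which the plane of flight typically makes almost half a turn about the local vertical.

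### B. The Number of Vertical Times

**Theorem 2.** *Consider a nonradial optimal trajectory of (**GOGP**) satisfying Assumption 1.*

1. *If it is not planar, it has at most one vertical time in $[0,T)$.*
2. *If it is planar, every subinterval of $[0,T)$ on which the ground track stays in an open hemisphere contains at most four vertical times.*

The proof is in Appendix C. The arcs between vertical times behave as rigid links, hinged about vertical axes. With five hinges there are two possibilities. Either the chain flexes with its ends fixed, which produces a minimizer with a forbidden corner, or it yields a second-order variation incompatible with every adjoint vector.

The hemisphere condition holds at the ranges considered in [1], of the order of one hundred kilometers. The other singularities of the first chart disappear if angles are read modulo $2\pi$ and the polar axis avoids the ground track. So, before the final time, the second chart is indispensable near at most one instant, or four in the planar case.

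## V. Application to Endo-Atmospheric Interception: Sharpness

**Theorem 3.** *For any $\rho$ and $g$ as in Section II, there are a vehicle, with smooth thrust and $\alpha_{\max}\le\pi/6$, and two fixed-time instances of (**OIP**) with the following properties. Each has a unique solution, which satisfies Assumption 1 and stays above an open hemisphere. The first solution is nonplanar and has exactly one vertical time in $[0,T)$. The second is planar and has exactly four.*

The construction is in Appendix D. It uses short, nearly vertical flights of a vehicle with a large lift coefficient and a small maximal angle of attack. The second variation is then close to that of a clamped column whose stiffness is set by the thrust program. A uniform column reaches its buckling length just before a fourth crossing can appear, and a slight modulation of the thrust reverses this order.

## VI. Conclusions and Perspectives

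Under Assumption 1, symmetry limits the number of Euler singularities on an optimal trajectory and gives a test for global optimality that can be read on the ground track. Theorems 1 and 2 use the formulas for $A$ and $B$ only through their rotational invariance, $B>0$ and $\partial A/\partial|\mathbf w|^2<0$. They therefore also cover smooth Mach-dependent coefficients with these properties.

Theorem 2 counts exact passages. It does not bound how often an implementation crosses a fixed threshold on $|\gamma|$, and Corollary 2 gives only partial information on this. We do not know whether the hemisphere condition is necessary. Constraints on heat flux or dynamic pressure preserve the symmetry and are a natural next case, whereas wind and the rotation of the Earth break it.

## References

[1] R. Bonalli, B. Hérissé and E. Trélat. Optimal control of endo-atmospheric launch vehicle systems: geometric and computational issues. *IEEE Trans. Automat. Control*, 65:2418–2433, 2020. arXiv:1710.11501.

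[2] L. S. Pontryagin, V. G. Boltyanskii, R. V. Gamkrelidze and E. F. Mishchenko. *The Mathematical Theory of Optimal Processes*. Interscience, 1962.

[3] A. T. Miller and A. V. Rao. Nonsingular Euler parameterizations for motion of a point mass in atmospheric flight. arXiv:2104.08972, 2021.

[4] L. E. Dubins. On curves of minimal length with a constraint on average curvature, and with prescribed initial and terminal positions and tangents. *Amer. J. Math.*, 79:497–516, 1957.

[5] Yu. L. Sachkov. Maxwell strata in Euler's elastic problem. arXiv:0705.0614, 2007.

[6] Yu. L. Sachkov. Conjugate points in Euler's elastic problem. arXiv:0705.1003, 2007.

[7] E. Kreindler and F. Neuman. Global optimality of extremals: an example. NASA TM-81240, 1980.

[8] N. X. Vinh and J. R. Johannesen. The Darboux point and the conjugate point on optimal deorbit for reentry trajectories. *Acta Astronautica*, 12:791–802, 1985.

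[9] N. X. Vinh. *Optimal Trajectories in Atmospheric Flight*. Elsevier, 1981.

[10] O. Lopes. Radial symmetry of minimizers for some translation and rotation invariant functionals. *J. Differential Equations*, 124:378–388, 1996.

[11] M. Kapovich and J. J. Millson. On the moduli space of a spherical polygonal linkage. *Canad. Math. Bull.*, 42:307–320, 1999.

[12] A. J. Krener. The high order maximal principle and its application to singular extremals. *SIAM J. Control Optim.*, 15:256–293, 1977.

[13] V. G. Boltyanskii. The method of tents in the theory of extremal problems. *Russian Math. Surveys*, 30(3):1–54, 1975.

[14] W. Kulpa. The Poincaré–Miranda theorem. *Amer. Math. Monthly*, 104:545–550, 1997.

## Appendix

Statements about controls, including limits, are understood outside a null set. The letter $K$ denotes a positive constant that may change from line to line.

### A. Proof of the Basic Properties of Adjoint Vectors

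*Proof of Proposition 1.* From (1), $\dot{\mathbf e}=(B\mathbf w-g\mathbf n^\perp)/v$. In $(\dot{\mathbf q})^\perp=(\dot{\mathbf p}_2)^\perp-p_v\dot{\mathbf e}$ the terms $Bp_v\mathbf w/v$ cancel, leaving $\boldsymbol\psi-A\mathbf q/v$. Also $\dot{\mathbf q}\cdot\mathbf e=-\mathbf q\cdot\dot{\mathbf e}$ and $\dot p_v=\dot{\mathbf p}_2\cdot\mathbf e+\mathbf q\cdot\dot{\mathbf e}$. This gives (3).

Since $\mathbf J=\mathbf r\times\mathbf p_1+\mathbf v\times\mathbf p_2$, equations (1) and (2) give

$$
\dot{\mathbf J}=g\,\mathbf n\times\mathbf p_2+(-g\mathbf n+A\mathbf e+B\mathbf w)\times\mathbf p_2-\mathbf e\times(A\mathbf q-Bp_v\mathbf w)=B\,\mathbf w\times\mathbf q .
$$

This vanishes by maximality, because $A$ depends on $\mathbf w$ only through its norm. Finally, $\mathbf J\cdot\mathbf r=(\mathbf v\times\mathbf q)\cdot\mathbf r=\mathbf q\cdot\mathbf h$. ∎

**Lemma 1.** *Take any adjoint vector of any optimal trajectory. Then $\mathbf w$ is a positive multiple of $\mathbf q$ where $\mathbf q\ne0$, and $|\mathbf w|=s$ where $p_v<0$. For $t_0\in(0,T)$:*

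- *(a) If $\mathbf q(t_0)\ne0$, then $|\mathbf w|$ is bounded away from zero near $t_0$, and $\mathbf w/|\mathbf w|\to\mathbf q(t_0)/|\mathbf q(t_0)|$.*
- *(b) If $p_v(t_0)>0$, then $|\mathbf w|\le K|\mathbf q|$ near $t_0$.*
- *(c) If $\mathbf q(t_0)=0$ and $\boldsymbol\psi(t_0)\ne0$, then $\mathbf q(t)=(t-t_0)(\boldsymbol\psi(t_0)+o(1))$, and $\mathbf w/|\mathbf w|\to\pm\boldsymbol\psi(t_0)/|\boldsymbol\psi(t_0)|$ as $t\to t_0^\pm$.*

*Proof.* For given $\varrho=|\mathbf w|$, the best direction is that of $\mathbf q$. Thus $\varrho$ maximizes $p_vA+B|\mathbf q|\varrho$ on $[0,s]$. The derivative of this function is

$$
B|\mathbf q|-p_v\big(a(1-\varrho^2)^{-1/2}+2\eta cv^2\big)\varrho .
$$

Both $B$ and the factor in large parentheses lie between positive constants. This gives all the claims except (c), which follows from (3). ∎

*Proof of Proposition 2.* In the first case, Lemma 1 gives $p_v\ge0$ for every adjoint vector. At a degenerate time, $p_v$ therefore has an interior minimum equal to zero. By (3) it is differentiable there, with derivative $-\mathbf p_1\cdot\mathbf e$, which must vanish. Since $\mathbf p_1^\perp=-\boldsymbol\psi=0$ and $\mathbf p_2=0$, linearity of (2) gives $\mathbf p\equiv0$. Transversality gives $p_v(T)=-2p^0v(T)$, so $p^0=0$, a contradiction.

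In the second case, the multipliers $(\mathbf p,p^0)$ of the trajectory, together with zero, form a convex cone. Add a small positive multiple of any of them to the given one and renormalize. Isolation shows that the two are proportional, with a positive factor since $p^0\le0$. Hence every adjoint vector has $p_v>0$. ∎

**Lemma 2 (unique continuation).** *Let $\mathbf p$ be an adjoint vector without degenerate times. If $\mathbf r,\mathbf v,\mathbf p_1,\mathbf p_2$ lie in a vertical plane $\Pi$ at one time of $(0,T)$, then they do so at all times.*

*Proof.* Let $\mathbf k$ be a unit normal to $\Pi$, and put $Y=(\mathbf r\cdot\mathbf k,\mathbf v\cdot\mathbf k,\mathbf p_1\cdot\mathbf k,\mathbf q\cdot\mathbf k)$. By (1)–(3),

$$
|\dot Y|\le K(|Y|+|\mathbf w\cdot\mathbf k|),\qquad |\dot{\mathbf q}\cdot\mathbf k|\le K|Y| .
$$

Suppose $Y(t_0)=0$, and let $\bar Y(t)$ be the maximum of $|Y|$ between $t_0$ and $t$.

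If $\mathbf q(t_0)\ne0$ or $p_v(t_0)>0$, Lemma 1 gives $|\mathbf w\cdot\mathbf k|\le K|\mathbf q\cdot\mathbf k|$ near $t_0$. Otherwise $\boldsymbol\psi(t_0)\ne0$, so $|\mathbf q(t)|\ge|t-t_0|/K$. Since $|\mathbf q(t)\cdot\mathbf k|\le K|t-t_0|\bar Y(t)$, we then have

$$
|\mathbf w\cdot\mathbf k|\le s\,|\mathbf q\cdot\mathbf k|/|\mathbf q|\le K\bar Y(t).
$$

In both cases $\bar Y(t)\le K|t-t_0|\bar Y(t)$, so $Y$ vanishes near $t_0$. Its zero set is thus open and closed in $(0,T)$. ∎

At a vertical time $\mathbf n^\perp=0$, so $\boldsymbol\psi=-\mathbf p_1^\perp$. At such a time,

$$
\mathbf q=\boldsymbol\psi=0\iff \mathbf p_1,\mathbf p_2\in\mathbb R\,\mathbf r . \tag{4}
$$

**Lemma 3.** *Let $t_0\in(0,T)$ be a vertical time of a nonradial optimal trajectory satisfying Assumption 1. Then $t_0$ is an isolated vertical time, and every adjoint vector has $(\mathbf q,\boldsymbol\psi)(t_0)\ne0$. If $\mathbf q(t_0)\ne0$, the one-sided limits of $\mathbf h/|\mathbf h|$ at $t_0$ are opposite. If $\mathbf q(t_0)=0$, then $\mathbf J\ne0$ and both limits equal $-\mathbf J/|\mathbf J|$.*

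*Proof.* If $\mathbf q=\boldsymbol\psi=0$ at $t_0$, then by (4), Lemma 2 applies to every vertical plane containing $\mathbf r(t_0)$. The trajectory would be radial.

Next, $\dot{\mathbf h}=(A/v)\mathbf h+B\,\mathbf r\times\mathbf w$, so

$$
\mathbf h(t)=\int_{t_0}^t\exp\Big(\int_\tau^t\frac Av\Big)\,B\,\mathbf r\times\mathbf w\,d\tau .
$$

Both $\mathbf q(t_0)$ and $\boldsymbol\psi(t_0)$ are orthogonal to $\mathbf r(t_0)$. By Lemma 1, $\mathbf h\ne0$ on a punctured neighborhood of $t_0$. Its limiting direction as $t\to t_0^\pm$ is that of $\pm\mathbf r\times\mathbf q$ in case (a), and that of $\mathbf r\times\boldsymbol\psi$ in case (c). In the latter case, $\mathbf J=\mathbf r\times\mathbf p_1=-\mathbf r\times\boldsymbol\psi$ at $t_0$. ∎

Given times $0\le t_1<\dots<t_l<T$ and matrices $R_j\in O(3)$, let $S(t)=R_1\cdots R_j$, where $j$ is the number of these times that are smaller than $t$. Matrices act diagonally on pairs of vectors.

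**Lemma 4 (cutting and pasting).** *Let $x$ be optimal. Suppose that $R_j$ fixes $x(t_j)$ for each $j$, and that $R_1\cdots R_l=I$. Then $\tilde x=Sx$, with control $\tilde{\mathbf w}=S\mathbf w$, is optimal. If $\tilde{\mathbf p}$ is an adjoint vector of $\tilde x$ and $S^{-1}\tilde{\mathbf p}$ is continuous at each $t_j>0$, then $S^{-1}\tilde{\mathbf p}$, extended continuously to $t=0$, is an adjoint vector of $x$.*

*Proof.* The curve $\tilde x$ is continuous, starts at $x(0)$, and equals $x$ near $T$. Equations (1), (2) and the maximality condition are invariant under $O(3)$. Transversality is unaffected because $S=I$ near $T$. ∎

### B. Proof of the Absence of Double Tangents

*Proof of Theorem 1.* Let $\mathbf k$ be a unit normal to $\Pi$ and $\sigma$ the reflection in $\Pi$. Apply Lemma 4 with $R_1=R_2=\sigma$, and let $\tilde{\mathbf p}$ be an adjoint vector of $\tilde x$.

*Step 1: $\tilde{\mathbf q}(t_i)\in\Pi$ whenever $t_i>0$.* Suppose not. By Lemma 1(a), $|\tilde{\mathbf w}|$ is bounded away from zero near $t_i$, and its direction tends to a unit vector $\mathbf u\notin\Pi$. Thus $|\mathbf w|$ is also bounded away from zero, and its direction has the distinct one-sided limits $\mathbf u$ and $\sigma\mathbf u$.

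By Lemma 1(a) and (b), every adjoint vector of $x$ has $\mathbf q(t_i)=0$ and $p_v(t_i)\le0$. This is impossible in case (i).

In cases (ii) and (iii), fix an adjoint vector of $x$. Assumption 1 gives $\boldsymbol\psi(t_i)\ne0$, and Lemma 1(c) gives $\sigma\mathbf u=-\mathbf u$. Hence $\boldsymbol\psi(t_i)$ is a nonzero multiple of $\mathbf k$.

On the other hand, the other junction time is vertical. So $\mathbf J\cdot\mathbf r=\mathbf q\cdot\mathbf h$ vanishes at both $t_1$ and $t_2$, and $\mathbf J\in\mathbb R\mathbf k$. At $t_i$ we have $\mathbf J=\mathbf r\times\mathbf p_1$, so $\mathbf p_1(t_i)\in\Pi$. It follows that $\boldsymbol\psi(t_i)\in\Pi$, a contradiction.

*Step 2: conclusion.* At each $t_i$, either $\mathbf h=0$, or $\mathbf h\in\mathbb R\mathbf k$ and Step 1 applies. Therefore $\tilde{\mathbf J}\cdot\mathbf r(t_i)=0$ for $i=1,2$, and $\tilde{\mathbf J}\in\mathbb R\mathbf k$. At each $t_i>0$,

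$$
\mathbf r\times\tilde{\mathbf p}_1=\tilde{\mathbf J}-\mathbf v\times\tilde{\mathbf q}\in\mathbb R\mathbf k ,
$$

so both $\tilde{\mathbf p}_1(t_i)$ and $\tilde{\mathbf p}_2(t_i)$ lie in $\Pi$.

By Lemma 4, $S^{-1}\tilde{\mathbf p}$ is an adjoint vector of $x$. It has no degenerate time by Assumption 1, and it lies in $\Pi$ at $t_2$. Lemma 2 concludes. ∎

*Proof of Corollary 1.* If $\mathbf r(0)$ and $\mathbf r(t)$ are independent and $\mathbf h(t)\cdot\mathbf r(0)=0$, their span contains $\mathbf v(t)$. Theorem 1(iii) would then make the trajectory planar. The rate of change of the bearing is a positive multiple of $\mathbf h(t)\cdot\mathbf r(0)$, up to the choice of orientation. ∎

*Proof of Corollary 2.* Suppose that the intervals sweep each other. On $I_1\times I_2$, consider the map

$$
(t,t')\mapsto\big(\mathbf h(t)\cdot\mathbf r(t'),\ \mathbf h(t')\cdot\mathbf r(t)\big).
$$

Each component has opposite signs on the corresponding pair of opposite sides. By the Poincaré–Miranda theorem [14], the map has a zero. Theorem 1(i) applies at that pair of times, so the trajectory is planar. The map then vanishes identically, contrary to the sweeping condition. ∎

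### C. Proof of the Bounds on the Number of Vertical Times

**Lemma 5 (rigidity).** *Consider a nonradial optimal trajectory satisfying Assumption 1, with vertical times $t_1<\dots<t_l$ in $[0,T)$. Let $R_j$ be a rotation about $\mathbf r(t_j)$ through an angle in $(-\pi,\pi)$. If $R_1\cdots R_l=I$, then every $R_j=I$.*

*Proof.* Otherwise at least two rotations are nontrivial, and one of them has $t_j>0$. Form $\tilde x$ as in Lemma 4, with an adjoint vector $\tilde{\mathbf p}$.

Take any $t_j>0$ with $R_j\ne I$. By Lemmas 3 and 1, the one-sided limits of $\mathbf w/|\mathbf w|$ exist there, are collinear, and are orthogonal to the axis. Those of $\tilde{\mathbf w}/|\tilde{\mathbf w}|$ are therefore not collinear. Lemma 1, applied to $\tilde x$, forces $\tilde{\mathbf q}=\tilde{\boldsymbol\psi}=0$ at $t_j$.

By (4), $S^{-1}\tilde{\mathbf p}$ is continuous at all these times. It is thus an adjoint vector of $x$ with $\mathbf q=\boldsymbol\psi=0$ at an interior vertical time. This contradicts Lemma 3. ∎

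We identify $\mathfrak{so}(3)$ with $(\mathbb R^3,\times)$.

**Lemma 6 (a second-order variation).** *Let $t_1<\dots<t_l$ be vertical times in $[0,T)$ of an optimal trajectory. Let $R_j(\varepsilon)=\exp(\sqrt\varepsilon\,\mathbf b_j)$ with $\mathbf b_j\in\mathbb R\,\mathbf r(t_j)$. Suppose that $R_1(\varepsilon)\cdots R_l(\varepsilon)=\exp(\varepsilon\mathbf k+o(\varepsilon))$ as $\varepsilon\downarrow0$. Then some adjoint vector has $\mathbf J\cdot\mathbf k\le0$.*

*Proof.* A free final time reduces to a fixed one by the usual time reparametrization on a short final interval, which commutes with rotations. We therefore treat fixed $T$.

We use the separation theorem underlying the PMP [2], [13]. Let $\mathcal V$ be a set of vectors. Suppose that for any $V_1,\dots,V_n\in\mathcal V$ there is a continuous map, from a neighborhood of $0$ in $\mathbb R_+^n$ into the reachable set at time $T$, of the form

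$$
\nu\mapsto x(T)+\sum_i\nu_iV_i+o(|\nu|).
$$

Then some $(\mathbf p(T),p^0)\ne0$, with $p^0\le0$, satisfies transversality and $\mathbf p(T)\cdot V\le0$ for all $V\in\mathcal V$. When $\mathcal V$ contains the needle variation vectors, this gives an adjoint vector. We show that

$$
V_*=(\mathbf k\times\mathbf r(T),\ \mathbf k\times\mathbf v(T))
$$

can be adjoined to them.

Let $\boldsymbol\omega_\nu$ be a needle variation with widths $\nu$. Its trajectory satisfies $x_\nu=x+O(|\nu|)$ uniformly. Build $S_\varepsilon$ from the $R_j(\varepsilon)$, and let $x_{\nu,\varepsilon}$ be the trajectory of the admissible control $S_\varepsilon\boldsymbol\omega_\nu$. It depends continuously on $(\nu,\varepsilon)$.

The curve $S_\varepsilon x_\nu$ solves the same differential equation, except for jumps at the $t_j$ of size

$$
\big|(R_j(\varepsilon)-I)\big(x_\nu(t_j)-x(t_j)\big)\big|=O(\sqrt\varepsilon\,|\nu|).
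$$

Gronwall's inequality gives

$$
x_{\nu,\varepsilon}(T)=S_\varepsilon(T)x_\nu(T)+O(\sqrt\varepsilon\,|\nu|)=x_\nu(T)+\varepsilon V_*+o(\varepsilon+|\nu|).
$$

Hence some adjoint vector satisfies $\mathbf J\cdot\mathbf k=\mathbf p(T)\cdot V_*\le0$. ∎

*Proof of Theorem 2, part 1.* Suppose that $t_1<t_2$ are vertical times in $[0,T)$. If $\mathbf r(t_1)$ and $\mathbf r(t_2)$ are collinear, a small rotation about their common axis and its inverse contradict Lemma 5. Otherwise Theorem 1(ii) makes the trajectory planar. ∎

*Proof of Theorem 2, part 2.* Suppose that the interval contains at least five vertical times. Interior vertical times are isolated, so we can choose five consecutive ones, $t_1<\dots<t_5$.

Let $\Pi$ be the plane of the trajectory and $\mathbf k$ a unit normal. The hemisphere condition gives a unit vector $\mathbf i\in\Pi$ with $\mathbf r\cdot\mathbf i>0$ on $[t_1,t_5]$. With $\mathbf j=\mathbf k\times\mathbf i$, write

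$$
\mathbf r=(\mathbf r\cdot\mathbf i)(\mathbf i+\xi\mathbf j),\qquad\text{so that}\qquad \dot\xi=\frac{\mathbf h\cdot\mathbf k}{(\mathbf r\cdot\mathbf i)^2}.
$$

The four numbers $X_j=\xi(t_{j+1})-\xi(t_j)$ are nonzero, and each has the sign of $\mathbf h\cdot\mathbf k$ on $(t_j,t_{j+1})$.

Put $\mathbf b_j=\mathbf i+\xi(t_j)\mathbf j$. For small $\phi\in\mathbb R^5$, the Baker–Campbell–Hausdorff formula gives

$$
G(\phi):=\log\big(\exp(\phi_1\mathbf b_1)\cdots\exp(\phi_5\mathbf b_5)\big)=\sum_j\phi_j\mathbf b_j+Q(\phi)\,\mathbf k+O(|\phi|^3), \tag{5}
$$

where $Q(\phi)=\frac12\sum_{i<j}\phi_i\phi_j\big(\xi(t_j)-\xi(t_i)\big)$.

Let $Z=\{\phi:\sum_j\phi_j\mathbf b_j=0\}$ and $\Phi_j=\phi_1+\dots+\phi_j$. Summation by parts shows that

$$
Z=\Big\{\Phi_5=0,\ \sum_{j=1}^4X_j\Phi_j=0\Big\},\qquad Q|_Z=-\frac12\sum_{j=1}^4X_j\Phi_j^2 . \tag{6}
$$

If two of the $X_j$ are negative, a nonzero element of $Z$ with $\Phi$ supported on those two indices has $Q>0$. Likewise, two positive $X_j$ give an element with $Q<0$.

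*Case 1: the signs of the $X_j$ alternate.* Then $Q|_Z$ is indefinite. So there is $\phi^*\in Z$ with $Q(\phi^*)=0$ and $dQ(\phi^*)|_Z\ne0$.

Let $G_\Pi$ be the projection of $G$ on $\Pi$. By (5), the map

$$
F(\delta,\phi)=\big(\delta^{-1}G_\Pi(\delta\phi),\ \delta^{-2}G(\delta\phi)\cdot\mathbf k\big)
$$

extends smoothly to $\delta=0$, with $F(0,\phi)=\big(\sum_j\phi_j\mathbf b_j,\ Q(\phi)\big)$. The latter map vanishes at $\phi^*$ and is a submersion there. The implicit function theorem gives arbitrarily small nonzero solutions of $G=0$. This contradicts Lemma 5.

*Case 2: two consecutive $X_j$ have the same sign.* Orient $\mathbf k$ so that both are negative. Then $\mathbf h/|\mathbf h|=-\mathbf k$ on both sides of the vertical time between them. By Lemma 3, every adjoint vector has $\mathbf J\cdot\mathbf k>0$.

By (6), there is $\phi^*\in Z$ with $Q(\phi^*)=1$. Then $G(\sqrt\varepsilon\,\phi^*)=\varepsilon\mathbf k+O(\varepsilon^{3/2})$. Lemma 6, applied to the vectors $\phi_j^*\mathbf b_j$, gives an adjoint vector with $\mathbf J\cdot\mathbf k\le0$, a contradiction. ∎

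### D. Construction of Missions Attaining the Bounds

**Lemma 7.** *There are $L>\pi$ and a smooth function $\beta>1/2$ on $[-L,L]$ with the following properties.*

- *The form $\int_{-L}^L(\beta\theta'^2-\theta^2)\,d\tau$ is coercive on the functions in $H_0^1(-L,L)$ with zero mean.*
- *Some solution of $(\beta\theta')'+\theta=\mathrm{const}$ has four simple zeros in $(-L,L)$.*

*Proof.* Let $D=1+2\cos2\tau$, so that $\sin3\tau=D\sin\tau$. For small $\mu$, set

$$
\beta=\frac{1-\mu D/3}{1-3\mu D},\qquad U=\cos\tau-\mu\cos3\tau .
$$

Then $U'=-(1-3\mu D)\sin\tau$ and $(\beta U')'+U=0$.

Let $\Lambda(\mu,L)$ be the minimum of $\int\beta\theta'^2/\int\theta^2$ over nonzero functions in $H_0^1(-L,L)$ with zero mean. By Wirtinger's inequality, $\Lambda(0,\pi)=1$, and this eigenvalue is simple with eigenfunction $\sin\tau$. Since $\beta=1+\frac83\mu D+O(\mu^2)$,

$$
\partial_\mu\Lambda(0,\pi)=\frac8{3\pi}\int_{-\pi}^{\pi}D\cos^2\tau\,d\tau=\frac{16}3>0 .
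$$

Fix a small $\mu>0$. By continuity, $\Lambda(\mu,L)>1$ for some $L$ slightly larger than $\pi$, which gives coercivity. For $0<\delta<L-\pi$, the function $U-U(\pi+\delta)$ has simple zeros at the four points $\pm\pi\pm\delta$. ∎

*Proof of Theorem 3.*

*Step 1: the vehicle and a vertical extremal.* Fix $r_0>r_T$, the value $d(0,r_0)$ and an exhaust speed. For small $\varepsilon>0$, set

$$
c(0,r_0)=\frac1\varepsilon,\qquad \eta=\frac\varepsilon4,\qquad T=2L\varepsilon,\qquad \tau=\frac t\varepsilon-L,\qquad a(t)=\beta(\tau)-\frac12 .
$$

With mass flow proportional to thrust, $m(t)/m(0)=1+O(\varepsilon)$. Let $\bar x$ be the vertical ascent with $\mathbf w=0$, initial radius $r_0$ and initial speed $1$.

Near $\bar x$, use coordinates $(y,z,v,\theta)$. Here $z$ is the component of $\mathbf r$ along the axis of ascent, and $y,\theta\in\mathbb R^2$ are the components of $\mathbf r,\mathbf e$ orthogonal to it. Represent $\mathbf w$ as the image of a horizontal vector $\zeta\in\mathbb R^2$ under the smallest rotation taking the axis to $\mathbf e$. The constraint becomes $|\zeta|\le s$.

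The curve $\bar x$ is an extremal whose adjoint $\bar p$ has only the components $p_z$ and $p_v$. Choose $p_v(0)=1$ and $p_z(0)=g(r_0)-1$. Along it, $z,v,p_z,p_v$ vary by $O(\varepsilon)$, since their equations involve $c$ only through $\eta c$.

*Step 2: the second variation.* To first order, $z$ and $v$ do not respond to $\zeta$, and

$$
\dot y=v\theta,\qquad \dot\theta=\frac Bv\zeta+\frac gv\Big(\theta-\frac yz\Big). \tag{7}
$$

Expand $p_zv\sqrt{1-|\theta|^2}+p_v(A-g\,\mathbf n\cdot\mathbf e)$ to second order. The Hessian of $\zeta\mapsto-\bar p(T)\cdot x(T)$ at $\zeta=0$ is

$$
\int_0^T\Big[p_v(a+2\eta cv^2)|\zeta|^2+p_zv|\theta|^2-p_vg\Big|\theta-\frac yz\Big|^2-p_v(A_r-g')\frac{|y|^2}z\Big]dt . \tag{8}
$$

Use the variables $\tau$ and $\hat y=y/\varepsilon$, and divide (8) by $\varepsilon$. As $\varepsilon\to0$, the coefficients of (7) and (8) converge uniformly to those of

$$
\hat y'=\theta,\qquad \theta'=\zeta,\qquad \int_{-L}^L\big(\beta|\zeta|^2-|\theta|^2\big)d\tau . \tag{9}
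$$

The Jacobi fields, that is, the solutions of the linearized extremal equations, converge accordingly. Those of (9) are given by $(\beta\theta')'+\theta=\mathrm{const}$.

Let $E(\zeta)=(y(T)/\varepsilon,\theta(T))$. By Lemma 7, the form in (9) is coercive on the kernel of the limiting linear endpoint map. Adding a large multiple of the squared norm of that map makes it coercive on all of $L^2$. We can therefore fix $K_0$ large, and then $\varepsilon$ small, so that:

- the Hessian at $0$ of $-\varepsilon^{-1}\bar p(T)\cdot x(T)+K_0|E(\zeta)|^2$ is coercive on $L^2$;
- along some Jacobi field with a single horizontal component, $\theta-y/z$ changes sign at least four times in $(0,T)$.

*Step 3: nearby extremals are globally optimal.* The first and second derivatives of the endpoint map, viewed as bounded forms on $L^2$, depend continuously on the initial state and on $\zeta\in L^\infty$. Hence there is $s\in(0,1/2]$ such that

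$$
\zeta\mapsto-\varepsilon^{-1}\lambda\cdot x(T)+K_0|E(\zeta)-E_1|^2 \tag{10}
$$

is defined and strictly convex on $\{\|\zeta\|_\infty\le s\}$ for all $(x(0),\lambda,E_1)$ near $(\bar x(0),\bar p(T),0)$. Take $\alpha_{\max}=\arcsin s$. This ball then describes all admissible controls.

Since $p_v>0$, the extremal flow is smooth near $(\bar x,\bar p)$. Take any sufficiently close extremal $(x^*,p^*)$. Its control satisfies $\|\zeta^*\|_\infty<s$. With initial state $x^*(0)$, $\lambda=p^*(T)$ and $E_1=E(\zeta^*)$, the control $\zeta^*$ is a critical point of (10), hence its unique minimizer.

Among controls reaching the same final position and direction as $x^*$, (10) equals a constant minus $\varepsilon^{-1}p_v^*(T)v(T)$. So $x^*$ is the unique solution of the corresponding fixed-time (**OIP**). It satisfies Assumption 1 by Proposition 2, and it stays above an open hemisphere.

*Step 4: the two missions.* The scalar Jacobi fields with $y=\theta=0$ at $T/2$ form a two-dimensional space, and each is determined by its function $y(\cdot)$. Take two independent ones as the two horizontal components, and perturb $\bar p(T/2)$ slightly in the corresponding direction, keeping the state $\bar x(T/2)$.

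The resulting extremal is vertical at $T/2$, on the axis of ascent. The two components of its function $y(\cdot)$ are linearly independent, so no vertical plane contains it. By Theorem 2, it has exactly one vertical time in $[0,T)$.

For the second mission, perturb the initial state and adjoint by $\delta$ times the Jacobi field of Step 2. By reflection symmetry, the resulting extremal is planar. The component of $\mathbf h$ normal to its plane is

$$
\pm\,\delta\,zv\Big(\theta-\frac yz\Big)+o(\delta)
$$

uniformly in time, where $(y,\theta)$ is that field and $z,v$ are taken along $\bar x$. For small $\delta\ne0$, this changes sign at least four times. By Theorem 2, there are exactly four vertical times in $[0,T)$. ∎
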